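# The largest monotone Runge–Kutta step for asymptotical regularization with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inner flow of the Newton-type asymptotical regularization of Zhong, Wang and Tong decreases the Bregman distance to the solution as long as the defect of the linearized equation is at most a fraction $\theta\in(0,1)$ of the current residual. We determine the longest step for which a consistent Runge–Kutta (RK) method can keep this property, uniformly over operators and strongly convex penalties. When the Lipschitz bound of the dual flow is normalized to one, no method, explicit or implicit, can exceed the step $(1-\theta^2)/(1-\sqrt{1-\theta^2})$. This barrier is attained by an explicit method with $s$ stages if and only if $\arcsin\theta+(s-1)\arccos(1-\theta^2)\ge\pi$. The implicit Euler method never attains it. We also find the exact optimal step for every smaller $s$. If the defect is compared with the averaged stage residual instead, the optimal explicit step is again determined exactly, and it grows like $s^2$. With a margin in $\theta$, the optimal methods for the current residual retain finite termination under the tangential cone condition, and the known convergence rate under additional Hölder stability.

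**Keywords:** nonlinear inverse problems, asymptotical regularization, convex penalty, Runge–Kutta methods, sharp step size bounds

## 1. Introduction

Consider an ill-posed equation

$$F(x)=y \tag{1.1}$$

between real Hilbert spaces $\mathcal X$ and $\mathcal Y$, with data $y^\delta$ satisfying $\|y^\delta-y\|\le\delta$. Asymptotical regularization approximates a solution $x^\dagger$ by stopping an evolution equation at a finite time [19]. Zhong, Wang and Tong [22] combined this idea with an outer Newton iteration and a strongly convex, possibly non-smooth penalty $\Theta$. At the outer iterate $x_n$ one sets

$$A=F'(x_n),\qquad z=y^\delta-F(x_n)+Ax_n \tag{1.2}$$

and follows the flow

$$\frac{d\xi}{dt}=A^*r(\xi),\qquad r(\xi):=z-A\nabla\Theta^*(\xi), \tag{1.3}$$

until $\|r(\xi)\|$ has dropped to $\gamma\|F(x_n)-y^\delta\|$. The outer iteration ends when $\|F(x_n)-y^\delta\|\le\tau\delta$.

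Suppose that the tangential cone condition holds with constant $\eta$. While both loops are running, the defect $e=z-Ax^\dagger$ satisfies

$$\|e\|\le\theta_*\|r(\xi)\|,\qquad \theta_*:=\frac1\gamma\Big(\eta+\frac{1+\eta}{\tau}\Big). \tag{1.4}$$

The restriction on $\tau$ in [22, lemma 3.6] amounts to $\theta_*<1$. It makes the Bregman distance to $x^\dagger$ decrease along (1.3), and the convergence analysis of [22] is built on this monotonicity.

In computations, (1.3) is replaced by an RK method and the residual is tested before each step. Explicit Euler, a two-stage method and a variant of implicit Euler are compared numerically in [22, section 5]. It is noted there that A-stability suggests arbitrarily long implicit steps, although such steps may overshoot. This raises the question of how much can be gained from a better integrator before monotonicity is lost.

For quadratic penalties, RK regularization was analyzed in [17, 21] for linear equations and in [2, 14] for nonlinear ones. For convex penalties, sufficient step size conditions are known for Landweber-type steps [10, 11], and [16] treats a class of inner iterations that includes gradient-type and iterated Tikhonov methods. In numerical analysis, energy decay of RK methods for gradient systems was studied in [7, 9], contractivity for convex gradient systems in [18], and explicit stabilized methods for optimization in [6]. To our knowledge, the best step over all RK methods in the presence of a defect has not been determined.

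Let $\|A\|\le L$, let $c_0$ be the convexity constant of $\Theta$, and measure steps by $\Lambda\Delta t$, where $\Lambda=L^2/(2c_0)$. Fix $0<\theta<1$, and require that a step never increases the Bregman distance when $\|e\|\le\theta\|r(\xi)\|$. We show that the largest such step, over all consistent RK methods, is

$$S(\theta)=\frac{1-\theta^2}{1-\sqrt{1-\theta^2}}. \tag{1.5}$$

An explicit $s$-stage method can attain it exactly when $s$ is at least

$$s_*(\theta)=1+\left\lceil\frac{\pi-\arcsin\theta}{\arccos(1-\theta^2)}\right\rceil. \tag{1.6}$$

Theorem 3.7 also gives the optimal step for each $s<s_*(\theta)$. Thus only finitely many stages are useful, about $\pi/(\sqrt2\,\theta)$ for small $\theta$, and implicitness does not lengthen the step. This saturation is caused by the test. If the averaged stage residual is tested instead, the optimal explicit step is asymptotic to $\theta s^2/\arcsin^2\sqrt\theta$ (theorem 3.8).

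These thresholds concern the monotonicity of a single step whose length is fixed in terms of $\Lambda$. We do not claim that longer steps force divergence, and we do not treat step sizes adapted to the individual problem.

Both sides of the result for explicit methods come from one polygon. Its edges give the coefficients of the optimal method, and its vertices give a simplex on which every longer step fails. Two techniques are borrowed from optimization. Summing interpolation inequalities to a sum of squares follows Drori and Teboulle [5] and Kim and Fessler [13]. Functions defined through a simplex that reveal one vertex per evaluation are due to Drori [3] and Drori and Taylor [4]; see also [15] for the formulation by projections.

Section 2 fixes the setting. Section 3 determines the optimal steps. Section 4 returns to the nonlinear equation (1.1), and section 5 contains examples.

## 2. Preliminaries from convex analysis

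**Assumption 2.1.** $\Theta:\mathcal X\to(-\infty,\infty]$ is proper and lower semi-continuous, and $\Theta-c_0\|\cdot\|^2$ is convex for some $c_0>0$.

The conjugate $\Theta^*$ is then differentiable on $\mathcal X$, its gradient is Lipschitz with constant $1/(2c_0)$, and $x=\nabla\Theta^*(\xi)$ is equivalent to $\xi\in\partial\Theta(x)$; see [20]. For $\hat x\in\mathcal D(\Theta)$ and $x=\nabla\Theta^*(\xi)$, we denote the Bregman distance by

$$\phi(\xi):=D_\xi\Theta(\hat x,x)=\Theta(\hat x)+\Theta^*(\xi)-\langle\xi,\hat x\rangle\ \ge\ c_0\|\hat x-x\|^2. \tag{2.1}$$

A *linear problem* consists of such a penalty, an operator $A:\mathcal X\to\mathcal Y$ with $\|A\|\le L$, and an element $z\in\mathcal Y$. Put $\Lambda=L^2/(2c_0)$ and $e=z-A\hat x$, and define $r$ by (1.3). For fixed $\xi$, the dual function

$$f(\lambda)=\Theta^*(\xi+A^*\lambda)-\langle z,\lambda\rangle$$

is convex, and its gradient $\nabla f(\lambda)=-r(\xi+A^*\lambda)$ is $\Lambda$-Lipschitz. Equation (1.3) corresponds to the gradient flow of $f$, as in [12]. From (2.1),

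$$\phi(\xi+A^*\lambda)-\phi(\xi)=f(\lambda)-f(0)+\langle e,\lambda\rangle. \tag{2.2}$$

Every convex function with $\Lambda$-Lipschitz gradient satisfies [1, theorem 18.15]

$$f(\lambda)-f(\lambda')\le\langle\nabla f(\lambda),\lambda-\lambda'\rangle-\frac1{2\Lambda}\|\nabla f(\lambda)-\nabla f(\lambda')\|^2. \tag{2.3}$$

We number the stages of an RK method by $0,\dots,s-1$. A step of length $\Delta t$ from $\xi$ is

$$k_i=\xi+\Delta t\sum_j a_{ij}A^*r(k_j),\qquad \bar r=\sum_j b_jr(k_j),\qquad \xi_+=\xi+\Delta t\,A^*\bar r. \tag{2.4}$$

The coefficients are arbitrary real numbers with $\sum_jb_j=1$. The method is explicit if $a_{ij}=0$ for $j\ge i$.

**Definition 2.2.** Let $0<\theta<1$. A number $h>0$ is *$\theta$-admissible* for an RK method if

$$\|e\|\le\theta\|r(\xi)\|\quad\Longrightarrow\quad\phi(\xi_+)\le\phi(\xi)$$

for every linear problem, all $\xi\in\mathcal X$ and $\hat x\in\mathcal D(\Theta)$, and every solution of (2.4) with $0<\Lambda\Delta t\le h$.

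Replacing $(A,z,\Delta t)$ by $(\Lambda^{-1/2}A,\Lambda^{-1/2}z,\Lambda\Delta t)$ leaves $k_i$ and $\xi_+$ unchanged, and multiplies $e$ and all residuals by the same factor. We may therefore normalize $\Lambda=1$. The Euclidean norm is written $|\cdot|$.

## 3. Optimal step sizes of Runge–Kutta methods

Throughout this section, $0<\theta<1$ and $\omega=\sqrt{1-\theta^2}$, so that $S(\theta)=\omega^2/(1-\omega)$.

### 3.1. A barrier for all methods

**Lemma 3.1.** *No number larger than $S(\theta)$ is $\theta$-admissible for any RK method. A counterexample exists in $\mathbb R^2$ with a quadratic penalty.*

**Proof.** Let $\Delta t>S(\theta)$. Take $\Theta(x)=\frac12|x|^2$, $A=\operatorname{diag}(1-\varepsilon,\varepsilon)$ with small $\varepsilon>0$, $L=1$ and $\xi=0$. Then $\Lambda=1$. Set

$$z=\big(\sqrt2,\ \sqrt{\omega(1-\omega)}\big),\qquad e=\big(\theta^2z_1,\ (1+\omega)z_2\big),\qquad \hat x=A^{-1}(z-e).$$

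We have $r(\xi)=z$ and $|e|^2=\theta^2(2+\omega-\omega^2)=\theta^2|z|^2$.

The equations for the stage residuals split into two linear systems, with matrices $I+\Delta t(1-\varepsilon)^2(a_{ij})$ and $I+\Delta t\,\varepsilon^2(a_{ij})$. Both are invertible for all sufficiently small $\varepsilon>0$. As $\varepsilon\to0$, the second component of each stage residual tends to $z_2$. Hence $\lambda=\Delta t\,\bar r$ satisfies $\lambda_2\to\Delta t\,z_2$. Using (2.2) and minimizing over $\lambda_1$, we obtain

$$\phi(\xi_+)-\phi(\xi)=\tfrac12|A\lambda|^2-\langle z-e,\lambda\rangle\ge-\frac{\omega^4}{(1-\varepsilon)^2}+\omega z_2\lambda_2 .$$

The right side tends to $\omega^2(1-\omega)(\Delta t-S(\theta))>0$. ∎

### 3.2. Methods generated by polygons

**Definition 3.2.** Let $R>0$, $0\le\sigma<1$ and $s\ge1$. An *$(R,\sigma)$-polygon* is a sequence $Z_0,\dots,Z_{s+1}\in\mathbb R^3$ with $Z_{s+1}=(R,0,0)$,

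$$|Z_0|^2=(1-\sigma^2)R^2,\qquad |Z_j|^2=R^2+1\ \ (1\le j\le s),\qquad\langle Z_j,Z_{j+1}\rangle=R^2\ \ (0\le j\le s),$$

and $h:=R^2-\langle Z_0,Z_{s+1}\rangle>0$.

The edges $u_j=Z_{j+1}-Z_j$ satisfy

$$|u_0|^2=1-\sigma^2R^2,\qquad |u_j|^2=2\ \ (0<j<s),\qquad |u_s|^2=1, \tag{3.1}$$

$$\langle u_j,Z_{j+1}\rangle=1\ \ (0\le j<s),\qquad\langle u_s,Z_{s+1}\rangle=0. \tag{3.2}$$

We associate with the polygon the explicit $s$-stage method

$$a_{ij}=\frac{\langle u_j,Z_{i+1}\rangle}{h}\quad(0\le j<i<s),\qquad b_j=\frac{\langle u_j,Z_{s+1}\rangle}{h}. \tag{3.3}$$

Its weights sum to one, by telescoping and (3.2).

**Lemma 3.3.** *Let $\kappa=h/R^2$. For every linear problem and $0<\Lambda\Delta t\le h$, the method (3.3) satisfies*

$$\phi(\xi_+)-\phi(\xi)\le-\frac{\Delta t}{2}\Big(\kappa\|\bar r\|^2+\frac{\sigma^2}{\kappa}\|r(\xi)\|^2\Big)+\Delta t\,\|e\|\,\|\bar r\|. \tag{3.4}$$

*In particular, if $\sigma=\theta$, then $h$ is $\theta$-admissible.*

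**Proof.** Since $L$ is only an upper bound, we may enlarge it until $\Lambda\Delta t=h$. Inequality (3.4) is invariant under the scaling of section 2, so assume $\Lambda=1$ and $\Delta t=h$. For $0\le i\le s$ put

$$\lambda_i=\sum_{j<i}\langle u_j,Z_{i+1}\rangle r_j,\qquad r_i=r(\xi+A^*\lambda_i).$$

Then $r_0,\dots,r_{s-1}$ are the stage residuals and $\lambda_s=h\bar r$. By (3.2),

$$\lambda_i-\lambda_{i-1}=r_{i-1}+\sum_{j<i}\langle u_i,u_j\rangle r_j .$$

Inserting this into (2.3) gives

$$f(\lambda_i)-f(\lambda_{i-1})\le-\tfrac12\|r_i\|^2-\tfrac12\|r_{i-1}\|^2-\sum_{j<i}\langle u_i,u_j\rangle\langle r_i,r_j\rangle .$$

We sum over $i=1,\dots,s$ and use (3.1):

$$f(\lambda_s)-f(0)\le-\frac{\sigma^2R^2}{2}\|r_0\|^2-\frac12\sum_{i,j=0}^s\langle u_i,u_j\rangle\langle r_i,r_j\rangle .$$

The double sum equals $\sum_{m=1}^3\|\sum_ju_j^{(m)}r_j\|^2$, where $u_j^{(m)}$ are the coordinates of $u_j$. Since $u_j^{(1)}=\langle u_j,Z_{s+1}\rangle/R$, the term with $m=1$ is $\|\lambda_s\|^2/R^2$. Dropping the other two terms and applying (2.2) proves (3.4). The last assertion follows because the bracket in (3.4) is at least $2\sigma\|r(\xi)\|\|\bar r\|$. ∎

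We next construct planar polygons. For $\arcsin\sigma<\alpha<\pi/2$ let

$$R=\cot\alpha,\qquad\psi=\arccos(\cos^2\alpha),\qquad\chi=\arccos\frac{\cos\alpha}{\sqrt{1-\sigma^2}},$$

and define

$$\Omega_\sigma(\alpha)=\alpha+(s-1)\psi+\chi,\qquad h_\sigma(\alpha)=\cot^2\alpha\,\Big(1-\sqrt{1-\sigma^2}\,\cos\Omega_\sigma(\alpha)\Big). \tag{3.5}$$

The function $\Omega_\sigma$ increases strictly from $\arcsin\sigma+(s-1)\arccos(1-\sigma^2)$ to $(s+1)\pi/2$. Let

$$I_\sigma=\{\alpha\in(\arcsin\sigma,\pi/2):\Omega_\sigma(\alpha)<\pi\}.$$

In particular, $I_\theta$ is nonempty if and only if $s<s_*(\theta)$.

For $\alpha\in I_\sigma$, we work in the plane of the first two coordinates. For $1\le j\le s$, place $Z_j$ at radius $1/\sin\alpha$ and polar angle $\alpha+(s-j)\psi$. Place $Z_0$ at radius $\sqrt{1-\sigma^2}\,R$ and polar angle $\Omega_\sigma(\alpha)$. By the choice of $\psi$ and $\chi$, this is an $(R,\sigma)$-polygon with $h=h_\sigma(\alpha)$.

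When $I_\theta$ is empty, the third dimension allows us to reach the barrier.

**Lemma 3.4.** *For $s=s_*(\theta)$ and $R=\omega/\theta$ there is an $(R,\theta)$-polygon with $h=S(\theta)$.*

**Proof.** Let $\alpha=\arcsin\theta$ and $\psi=\arccos(\omega^2)$. Since $\psi<\pi/2<\pi-\alpha$, we have $s\ge3$. For $3\le j\le s$, place $Z_j$ in the plane at radius $1/\theta$ and polar angle $\alpha+(s-j)\psi$. Set

$$Z_1=(-1/\theta,0,0),\qquad Z_0=(-\omega R,0,0).$$

Then $\langle Z_0,Z_1\rangle=R^2$. The angle between $Z_1$ and $Z_3$ is $\beta=\pi-\alpha-(s-3)\psi$, which lies in $(\psi,2\psi]$ by (1.6).

On the sphere of radius $1/\theta$, consider the great circle of points equidistant from $Z_1$ and $Z_3$. Along it, the common angle to these two points takes every value between $\beta/2$ and $\pi/2$. Choose $Z_2$ where this angle equals $\psi$. All conditions of definition 3.2 now hold, and $h=R^2(1+\omega)=S(\theta)$. ∎

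### 3.3. Counterexamples generated by simplices

Fix $\sigma\in[0,1)$, $\alpha\in I_\sigma$ and the corresponding planar polygon. The polar angles of $Z_0,\dots,Z_s$ lie in $(0,\pi)$ and decrease strictly. Hence

$$Z_j=v_j(\zeta_j,1),\qquad v_j>0,\qquad \zeta_0<\dots<\zeta_s=R,\qquad v_s=1.$$

For $0\le j<s$ define

$$\ell_j=\sqrt{\zeta_{j+1}-\zeta_j},\qquad p_j=\frac1{v_j\ell_j},\qquad q_j=\frac1{\ell_j}\Big(\frac1{v_j}-\frac1{v_{j+1}}\Big),\qquad d_j=p_j(p_j-q_j)=\frac1{v_jv_{j+1}\ell_j^2}.$$

In $\mathbb R^s$, with coordinates numbered from $0$, let $\ell=(\ell_j)$, $q=(q_j)$ and

$$g_j=(q_0,\dots,q_{j-1},p_j,0,\dots,0)\quad(0\le j<s),\qquad g_s=q.$$

Telescoping gives

$$\langle\ell,g_j\rangle=\frac1{v_0}\quad(j<s),\qquad\langle\ell,q\rangle=\frac1{v_0}-1,\qquad|\ell|^2=R-\zeta_0. \tag{3.6}$$

Finally, put

$$K=\sum_{j=0}^{s-1}d_j+\tfrac12|q|^2-\tfrac12p_0^2,\qquad x^\sharp=q+\frac{\ell}{R}.$$

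**Lemma 3.5.** *We have $K>0$. With $h=h_\sigma(\alpha)$,*

$$|x^\sharp|^2=\sigma^2|g_0|^2+\frac2{R^2}\Big(\frac h{Rv_0}-K\Big), \tag{3.7}$$

$$h_\sigma'(\alpha)=-2(R^2+1)\,v_0\Big(\frac h{Rv_0}-K\Big). \tag{3.8}$$

**Proof.** For $0\le j<s$,

$$-v_jv_{j+1}\ell_j^2\,(1,0)=v_{j+1}Z_j-v_jZ_{j+1}=(v_{j+1}-v_j)Z_{j+1}-v_{j+1}u_j. \tag{3.9}$$

Take squared norms of the outer expressions, use (3.2), and divide by $v_j^2v_{j+1}^2\ell_j^2$. This yields

$$\ell_j^2=(R^2+1)q_j^2+2d_j-(2-|u_j|^2)p_j^2. \tag{3.10}$$

Summing and using (3.1), we find $|\ell|^2=2K+R^2|q|^2-\sigma^2R^2p_0^2$. Together with (3.6), this gives

$$R^2|x^\sharp|^2=R^2|q|^2+2R\langle\ell,q\rangle+|\ell|^2=\sigma^2R^2p_0^2+2\Big(\frac R{v_0}-\zeta_0-K\Big).$$

Since $h=R^2-Rv_0\zeta_0$ and $|g_0|=p_0$, this is (3.7).

Next, the definition of $K$ can be written as

$$2K=(p_0-q_0)^2+\sum_{j=1}^{s-1}(2d_j+q_j^2).$$

As $p_0-q_0=1/(v_1\ell_0)$, we get $K>0$. Take the inner product of the first equality in (3.9), for $j=0$, with $Z_1$, and divide by $v_0v_1^2\ell_0^2$. The result is

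$$(R^2+1)(p_0-q_0)^2=\zeta_1+R^2d_0.$$

For $j\ge1$, (3.10) reads $(R^2+1)(2d_j+q_j^2)=\ell_j^2+2R^2d_j$. Adding these identities gives

$$2(R^2+1)K=R+R^2\Big(d_0+2\sum_{j=1}^{s-1}d_j\Big). \tag{3.11}$$

The number $1/d_j$ is the area of the parallelogram spanned by $Z_j$ and $Z_{j+1}$, whose inner product is $R^2$. Hence $R^2d_0=\cot\chi$, and $R^2d_j=\cot\psi$ for $j\ge1$. Differentiating the definitions of $\chi$ and $\psi$ gives

$$\chi'=\tan\alpha\cot\chi,\qquad\psi'=2\tan\alpha\cot\psi.$$

Thus the right side of (3.11) equals $R\,\Omega_\sigma'(\alpha)$. Finally, $R'=-(R^2+1)$ and $v_0=\sqrt{1-\sigma^2}\,R\sin\Omega_\sigma(\alpha)$, so

$$h_\sigma'(\alpha)=-\frac{2(R^2+1)}{R}\,h+Rv_0\,\Omega_\sigma'(\alpha). \tag{3.12}$$

Substituting $R\,\Omega_\sigma'=2(R^2+1)K$ proves (3.8). ∎

**Lemma 3.6.** *Let $C=\operatorname{conv}\{g_0,\dots,g_s\}$, and consider the linear problem*

$$\mathcal X=\mathcal Y=\mathbb R^s,\qquad A=I,\qquad z=0,\qquad\Theta(x)=\tfrac12|x|^2+\mu\operatorname{dist}(x,C),$$

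*for which $\Lambda=1$. There is a state $\xi$ with the following property. For every explicit $s$-stage method, every $\Delta t>0$ and all sufficiently large $\mu$, we have $r(\xi)=-g_0$, the vector $\bar g=-\bar r$ satisfies $\langle\ell,\bar g\rangle=1/v_0$, and*

$$\phi(\xi_+)-\phi(\xi)\ge\Delta t\,\langle\hat x-q,\bar g\rangle-K\qquad\text{for all }\hat x\in\mathbb R^s. \tag{3.13}$$

**Proof.** The vector $g_j-g_{j+1}$ vanishes in the coordinates below $j$, and its $j$th coordinate is $p_j-q_j>0$. These $s$ vectors therefore form a basis. Define $\xi$ by

$$\langle\xi,g_j-g_{j+1}\rangle=d_j,\qquad0\le j<s.$$

Let $P$ be the projection onto $C$, and let $C_i=\operatorname{conv}\{g_0,\dots,g_i\}$. We claim that, for $0\le i<s$,

$$k\in\xi+\operatorname{span}\{g_0,\dots,g_{i-1}\}\quad\Longrightarrow\quad Pk\in C_i. \tag{3.14}$$

Let $x=\sum_{j\le i}w_jg_j$, with convex weights $w_j$, be the projection of $k$ onto $C_i$. From the supports of the vectors $g_j$,

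$$\langle k-x,g_i-g_{i+1}\rangle=(1-w_i)d_i\ge0,\qquad\langle k-x,g_j-g_{j+1}\rangle=d_j>0\quad(i<j<s).$$

Hence $\langle k-x,g_j-x\rangle\le\langle k-x,g_i-x\rangle\le0$ for all $j>i$. The inequality $\langle k-x,g_j-x\rangle\le0$ also holds for $j\le i$, by the choice of $x$. So $x=Pk$, which proves (3.14).

Perform the RK step with $\nabla\Theta^*$ replaced by $P$, and take $\mu\ge\max_i\operatorname{dist}(k_i,C)$. The vector $k_i-Pk_i$ is normal to $C$ at $Pk_i$ and has length at most $\mu$. It is therefore a subgradient of $\mu\operatorname{dist}(\cdot,C)$ there. Thus $\nabla\Theta^*(k_i)=Pk_i$, and the step just performed is the true step (2.4).

By induction, (3.14) gives $-r(k_i)=Pk_i\in C_i$ for all $i<s$. In particular $r(\xi)=-g_0$, and $\bar g$ is an affine combination of $g_0,\dots,g_{s-1}$. Hence $\langle\ell,\bar g\rangle=1/v_0$ by (3.6). Moreover,

$$\Theta^*(\xi)=\langle\xi,g_0\rangle-\tfrac12p_0^2,\qquad\Theta^*(\xi_+)\ge\langle\xi_+,q\rangle-\tfrac12|q|^2 .$$

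Since $\xi_+=\xi-\Delta t\,\bar g$ and $\langle\xi,g_0-q\rangle=\sum_jd_j$, inequality (3.13) follows from (2.1). ∎

### 3.4. The exact thresholds

**Theorem 3.7.** *Let $0<\theta<1$ and $s\ge1$. The largest number that is $\theta$-admissible for some explicit $s$-stage RK method is*

$$S_s(\theta)=\begin{cases}\displaystyle\max_{\alpha\in I_\theta}h_\theta(\alpha),&s<s_*(\theta),\\[2mm] S(\theta),&s\ge s_*(\theta),\end{cases}$$

*with $h_\theta$ given by (3.5). In the first case $S_s(\theta)<S(\theta)$. No RK method, explicit or implicit, has a $\theta$-admissible number larger than $S(\theta)$.*

**Proof.** The last assertion is lemma 3.1. For $s=s_*(\theta)$, lemmas 3.3 and 3.4 show that $S(\theta)$ is attained. For larger $s$ we append stages of weight zero.

Let $s<s_*(\theta)$, and write $I_\theta=(\alpha_-,\alpha_+)$. The function $h_\theta$ is positive on $I_\theta$ and extends continuously to its closure. We check that its maximum is not at an endpoint.

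- As $\alpha\downarrow\alpha_-=\arcsin\theta$, we have $\chi'\to\infty$, while $v_0$ has a positive limit. So $h_\theta'\to+\infty$ by (3.12).
- If $s\ge2$, then $\alpha_+<\pi/2$. As $\alpha\uparrow\alpha_+$, the derivative $\Omega_\theta'$ stays bounded and $v_0\to0$. So $h_\theta'$ has a negative limit.
- If $s=1$, then $\alpha_+=\pi/2$ and $h_\theta\to0$ there.

Thus the maximum $h$ is attained at some $\alpha\in I_\theta$. It is $\theta$-admissible for the method (3.3) by lemma 3.3, and

$$h<(1+\omega)\cot^2\alpha_-=S(\theta).$$

Since $h_\theta'(\alpha)=0$, lemma 3.5 gives

$$K=\frac h{Rv_0},\qquad|x^\sharp|=\theta|g_0|.$$

Now take any explicit $s$-stage method and any $\Delta t>h$. Apply lemma 3.6 with $\hat x=x^\sharp$. Then $\|e\|=\theta\|r(\xi)\|$, whereas

$$\phi(\xi_+)-\phi(\xi)\ge\frac{\Delta t}{R}\langle\ell,\bar g\rangle-K=K\Big(\frac{\Delta t}{h}-1\Big)>0.$$

So $\Delta t$ is not $\theta$-admissible. ∎

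The averaged residual $\bar r$ is available once the stages have been computed. One may therefore use it to decide whether a step is accepted, in the spirit of the monotone error rule [8]. Call $h$ *$\theta$-admissible in the mean* if definition 2.2 holds with $\|\bar r\|$ in place of $\|r(\xi)\|$.

**Theorem 3.8.** *Let $0<\theta<1$ and $s\ge1$, and let $\alpha\in(0,\pi/2)$ be the solution of*

$$2\alpha+(s-1)\arccos(\cos^2\alpha)=2\arcsin\sqrt\theta. \tag{3.15}$$

*The largest number that is $\theta$-admissible in the mean for some explicit $s$-stage RK method is $H_s(\theta)=2\theta\cot^2\alpha$. For fixed $\theta$,*

$$\lim_{s\to\infty}\frac{H_s(\theta)}{s^2}=\frac{\theta}{\arcsin^2\sqrt\theta}.$$

**Proof.** The left side of (3.15) is $\Omega_0(\alpha)$. Hence $\alpha$ exists, is unique and belongs to $I_0$. The planar polygon with $\sigma=0$ has $h=2\theta R^2$. Thus $\kappa=2\theta$, and (3.4) becomes

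$$\phi(\xi_+)-\phi(\xi)\le-\Delta t\,\big(\theta\|\bar r\|-\|e\|\big)\|\bar r\| .$$

So $h$ is $\theta$-admissible in the mean.

Conversely, take any explicit $s$-stage method and any $\Delta t>h$. The vector $\bar g$ of lemma 3.6 does not depend on $\hat x$, so we may choose $\hat x=\theta\bar g$. Then $\|e\|=\theta\|\bar r\|$. Completing the square and using (3.7), we find

$$\langle\hat x-q,\bar g\rangle=\theta|\bar g|^2-\langle x^\sharp,\bar g\rangle+\frac1{Rv_0}\ge\frac1{Rv_0}-\frac{|x^\sharp|^2}{4\theta}=\frac Kh .$$

By (3.13), the Bregman distance increases by at least $K(\Delta t/h-1)>0$.

Finally, $\alpha\to0$ as $s\to\infty$, and $\arccos(\cos^2\alpha)\sim\sqrt2\,\alpha$. Hence $s\alpha\to\sqrt2\arcsin\sqrt\theta$, which gives the limit. ∎

## 4. Convergence rate of the discrete method

We return to (1.1) and use the following part of the hypotheses of [22].

**Assumption 4.1.** There are $\rho>0$, $x_0\in\mathcal X$ and $\xi_0\in\partial\Theta(x_0)$ such that:

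(a) The closed ball $B_{2\rho}(x_0)$ lies in $\mathcal D(F)$, and (1.1) has a solution $x^\dagger$ with $D_{\xi_0}\Theta(x^\dagger,x_0)\le c_0\rho^2$.

(b) On this ball $F$ is continuously Fréchet differentiable, $\|F'(x)\|\le L$, and for some $0\le\eta<1$,

$$\|F(x)-F(\bar x)-F'(\bar x)(x-\bar x)\|\le\eta\|F(x)-F(\bar x)\|. \tag{4.1}$$

Let $\eta<\gamma<1$ and $\tau>(1+\eta)/(\gamma-\eta)$, so that $0<\theta_*<1$ in (1.4). Write $m_n=\|F(x_n)-y^\delta\|$.

**Algorithm 1. Newton iteration with inner RK steps.** Start with $n=0$. While $m_n>\tau\delta$:

1. Define $A$ and $z$ by (1.2), and set $\xi=\xi_n$.
2. While $\|r(\xi)\|>\gamma m_n$, replace $\xi$ by $\xi_+$ from (2.4).
3. Set $\xi_{n+1}=\xi$ and $x_{n+1}=\nabla\Theta^*(\xi)$, and increase $n$ by one.

Once lemma 3.3 is available, the arguments of [22, lemmas 3.6 and 3.7, theorem 4.2] carry over to this algorithm.

**Theorem 4.2.** *Let assumptions 2.1 and 4.1 hold, and let $\delta>0$ and $\theta_*<\theta<1$. Run algorithm 1 with the optimal $s$-stage method constructed in theorem 3.7 and a fixed step $0<\Delta t\le S_s(\theta)/\Lambda$.*

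*(a) Every inner step decreases the Bregman distance to $x^\dagger$, and the algorithm stops after finitely many steps at an index $N$.*

*(b) We have $m_{n+1}\le\frac{\gamma+\eta}{1-\eta}m_n$ for $n<N$. In particular, if $\gamma<1-2\eta$, then $N=O(|\log\delta|)$ as $\delta\to0$.*

*(c) Put*

$$M=\Theta(x^\dagger)+\rho\|\xi_0\|+\frac{8c_0\rho^2}{\gamma(\theta-\theta_*)}.$$

*Suppose that, for some $R_F,\nu>0$, the estimate $D_\xi\Theta(\bar x,x)\le R_F\|F(\bar x)-F(x)\|^\nu$ holds for all $x,\bar x\in\mathcal D(F)$ with $\Theta(x),\Theta(\bar x)\le M$ and all $\xi\in\partial\Theta(x)$. Then*

$$\|x_N-x^\dagger\|\le\sqrt{R_F/c_0}\,\big((\tau+1)\delta\big)^{\nu/2}.$$

**Proof.** Take $\hat x=x^\dagger$ and suppose $x_n\in B_{2\rho}(x_0)$. At every inner step, (4.1) and the two loop tests give

$$\|e\|\le(1+\eta)\delta+\eta m_n\le\theta_*\|r(\xi)\|.$$

Put

$$E=\frac{\Delta t}2\Big(\kappa\|\bar r\|^2+\frac{\theta^2}\kappa\|r(\xi)\|^2\Big),$$

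so that $E\ge\theta\Delta t\|r(\xi)\|\|\bar r\|$. Lemma 3.3 yields

$$\phi(\xi)-\phi(\xi_+)\ge\Big(1-\frac{\theta_*}\theta\Big)E\ge(\theta-\theta_*)\Delta t\,\|r(\xi)\|\|\bar r\|. \tag{4.2}$$

By induction and (2.1), all iterates stay within distance $\rho$ of $x^\dagger$, and hence in $B_{2\rho}(x_0)$. At every step $E\ge\Delta t(\theta\gamma\tau\delta)^2/(2\kappa)$, so the total number of steps is finite. Each outer iteration contains at least one step, because $\|r(\xi_n)\|=m_n$. This proves (a).

The inner stopping rule and (4.1) give $m_{n+1}\le\gamma m_n+\eta(m_n+m_{n+1})$, which proves (b).

For $n<N$ we have $m_N<m_n$ and $\delta<m_n$. Therefore

$$\|F'(x_n)(x_N-x^\dagger)\|\le(1+\eta)\big(\|F(x_N)-F(x_n)\|+\|y-F(x_n)\|\big)\le8m_n .$$

Summing over all inner steps and using (4.2), we obtain

$$\langle\xi_N-\xi_0,x_N-x^\dagger\rangle\le\frac8\gamma\sum\Delta t\,\|r(\xi)\|\|\bar r\|\le\frac{8c_0\rho^2}{\gamma(\theta-\theta_*)}.$$

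Thus $\Theta(x_N)\le\Theta(x^\dagger)+\langle\xi_N,x_N-x^\dagger\rangle\le M$. The stability estimate, (2.1) and $\|F(x_N)-y\|\le(\tau+1)\delta$ now give (c). ∎

The next result shows that the counterexamples of section 3 arise as linearizations of admissible problems, with exactly the constant $\theta_*$.

**Proposition 4.3.** *Fix $\eta,\gamma,\tau$ as above. Take any RK method and $\Delta t>S(\theta_*)$, or an explicit $s$-stage method and $\Delta t>S_s(\theta_*)$. Then there are a finite-dimensional problem satisfying assumptions 2.1 and 4.1 with $\Lambda=1$, data $y^\delta$ and a state $\xi$ such that, for the linearization at $x_0$,*

$$m_0>\tau\delta,\qquad\|r(\xi)\|>\gamma m_0,\qquad\phi(\xi_+)>\phi(\xi),$$

*where $\hat x=x^\dagger$. If $\eta=0$, then $\xi$ can be taken on the trajectory of (1.3) from $\xi_0$, before its stopping time.*

**Proof.** Take the counterexample of lemma 3.1 or theorem 3.7 for $\theta=\theta_*$. Its operator is invertible, its penalty is finite everywhere, and the increase of $\phi$ is strict. By (2.2), we may move $\hat x$ slightly so that $0<\|e\|<\theta_*\|r(\xi)\|$ and the increase persists. Choose $m$ with

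$$\max\Big\{\frac{\|e\|}{\gamma\theta_*},\ \|r(\xi)\|\Big\}<m<\frac{\|r(\xi)\|}\gamma. \tag{4.3}$$

In both cases below, $y^\delta=z$, $x^\dagger=\hat x$, and $\rho$ is taken sufficiently large.

*Case 1: $\eta=0$.* Append one coordinate with penalty $x^2/2$, a small positive operator coefficient, and zero components of $z$ and $\hat x$. Give $\xi$ a nonzero component there, so small that (4.3) and the increase of $\phi$ persist. Let $F=A$ and $\delta=\|e\|$. Then $m>\tau\delta$.

The flow (1.3) exists for all real times, since its vector field is globally Lipschitz. Along it $\|r\|$ is non-increasing: for the gradient flow of $f$, monotonicity of $\nabla f$ makes $\|\lambda(t+\varepsilon)-\lambda(t)\|$ non-increasing in $t$. The appended coordinate forces $\|r\|\to\infty$ as $t\to-\infty$. Hence the trajectory through $\xi$ contains an earlier state $\xi_0$ with $\|r(\xi_0)\|=m$. We start there, with $x_0=\nabla\Theta^*(\xi_0)$.

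*Case 2: $\eta>0$.* Put $\hat e=e/\|e\|$ and $x_0=A^{-1}(z+m\hat e)$, and take any $\xi_0\in\partial\Theta(x_0)$. By (4.3) we can choose $\delta$ with

$$\max\Big\{0,\frac{\|e\|-\eta m}{1+\eta}\Big\}<\delta<\min\Big\{\|e\|,\frac m\tau\Big\}.$$

Then $(m+\delta)/(m+\|e\|)$ lies strictly between $1/(1+\eta)$ and $1$. So there is $G\in C^1(\mathbb R)$ with

$$G(0)=0,\qquad G'(0)=1,\qquad\frac1{1+\eta}\le G'\le1,\qquad G(-m-\|e\|)=-m-\delta.$$

Define

$$F(x)=Ax+\big(G(p(x))-p(x)\big)\hat e,\qquad p(x)=\langle A(x-x_0),\hat e\rangle .$$

Then $\|F'\|\le1$. Any two numbers $a,a'\in[1/(1+\eta),1]$ satisfy $|a-a'|\le\eta a$. Applying this to a difference quotient and a derivative of $G$ proves (4.1).

Finally, $F(x_0)=Ax_0$, $F'(x_0)=A$ and $F(\hat x)=z-\delta\hat e$. Thus the noise level is $\delta$, we have $m_0=m>\tau\delta$, and the linearization at $x_0$ is the given linear problem. ∎

For $\eta>0$ we do not assert that the algorithm visits the state $\xi$.

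## 5. Examples

### 5.1. The Euler methods

For $s=1$, the substitution $w=\sqrt{1-\theta^2/\sin^2\alpha}$ turns $h_\theta(\alpha)$ into $1+w-\theta^2/(1-w)$. The maximum is attained at $w=1-\theta$. Hence $S_1(\theta)=2(1-\theta)$, the familiar Landweber restriction.

Solving a quadratic inequality shows that $S(\theta)\le2S_1(\theta)$ for $\theta\ge(3+8\sqrt2)/17\approx0.842$. In this range no admissible RK step is longer than two admissible Euler steps of maximal length.

Next consider the implicit Euler step $\xi_+=\xi+\Delta t\,A^*r(\xi_+)$, which is formula (5.4) of [22].

**Proposition 5.1.** *For $0<\theta<1$, the largest $\theta$-admissible number of the implicit Euler method is $2(1-\theta)/\theta^2$. It is strictly smaller than $S(\theta)$.*

**Proof.** Let $\Lambda=1$, $\Delta t=h$, $a=\|r(\xi)\|$ and $b=\|r(\xi_+)\|$. If $\|e\|\le\theta a$, then (2.2) and (2.3) give

$$\phi(\xi_+)-\phi(\xi)\le-hb^2-\tfrac12(a-b)^2+\theta hab. \tag{5.1}$$

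This quadratic form is non-positive when $(1+\theta h)^2\le1+2h$, that is, when $h\le2(1-\theta)/\theta^2$.

For larger $h$, put $b=(1+\theta h)/(1+2h)$. Then $1/(1+h)<b<\theta$. On the real line, take $A=1$, $z=0$, $\xi=1$ and $\hat x=\theta$. Let $\Theta(x)=x^2/2$ for $x\ge b$, and $\Theta(x)=\infty$ otherwise. Then $\nabla\Theta^*(\xi)=\max\{\xi,b\}$ and $\xi_+=1-hb<b$. Direct evaluation gives equality in (5.1) with $a=1$, so

$$\phi(\xi_+)-\phi(\xi)=\frac12\Big(\frac{(1+\theta h)^2}{1+2h}-1\Big)>0.$$

Finally, the ratio of $S(\theta)$ to $2(1-\theta)/\theta^2$ is $\frac12(1+\theta)(1+\sqrt{1-\theta^2})>1$. ∎

**Table 1.** Largest $\theta$-admissible values of $\Lambda\Delta t$, rounded from the formulas above.

| $\theta$ | Explicit Euler | Implicit Euler | Barrier $S(\theta)$ | Stages $s_*(\theta)$ |
|---|---|---|---|---|
| 0.1 | 1.8 | 180 | 197.5 | 23 |
| 0.2 | 1.6 | 40 | 47.5 | 12 |
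| 0.5 | 1 | 4 | 5.60 | 5 |
| 0.8 | 0.4 | 0.625 | 0.9 | 3 |
| 0.95 | 0.1 | 0.111 | 0.142 | 3 |

### 5.2. An optimal three-stage method

For $\theta=4/5$, lemma 3.4 gives $R=3/4$ and the polygon

$$Z_0=\big(-\tfrac9{20},0,0\big),\quad Z_1=\big(-\tfrac54,0,0\big),\quad Z_2=\Big(-\tfrac9{20},\tfrac9{10},\sqrt{\tfrac{11}{20}}\Big),\quad Z_3=\big(\tfrac34,1,0\big),\quad Z_4=\big(\tfrac34,0,0\big).$$

Formula (3.3) yields the Butcher tableau

$$\begin{array}{c|ccc}0&&&\\ 2/5&2/5&&\\ 1&-2/3&5/3&\\ \hline &-2/3&2/3&1\end{array}$$

For every linear problem, this method does not increase the Bregman distance whenever $\|e\|\le\frac45\|r(\xi)\|$ and $\Lambda\Delta t\le\frac9{10}$. By theorem 3.7, no RK method with any number of stages has this property for a longer step.
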